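\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Problem}{Problem}

\newcommand{\AP}{\mathrm{AP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\seed}{seed}
\DeclareMathOperator{\anc}{anc}

\begin{document}
\title{Approximating $k$-Anonymity with One Arbitrary Hierarchical or Planar Column: Hardness and Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is $k$-anonymous if each of its rows coincides with at least $k-1$ others.
We study how to reach this condition with minimum total loss when the domain of each
column is a weighted graph and each entry is replaced by a ball, at a cost equal to its
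radius. Suppression, numerical ranges, generalization hierarchies and regions of a road
map are special cases. For suppression, the problem is known to be fixed-parameter
tractable in the number of columns and the size of the largest alphabet.
We ask how many columns can be freed from such a bound.
Our main result is a deterministic polynomial-time approximation scheme for tables with a
fixed number of columns, in which one domain is an arbitrary planar graph and the others
have bounded doubling dimension. The value of $k$ is part of the input, and every cluster
has at least $k$ rows. We also show that such tables admit no efficient scheme unless
FPT${}={}$W[1], that an efficient scheme exists when all domains have bounded doubling
dimension, and that two unrestricted columns make the problem APX-hard.
\end{abstract}

\section{Introduction}

A few ordinary attributes, such as ZIP code, date of birth and sex, are often enough to
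recognize a person in a published table. The $k$-anonymity
model~\cite{Samarati,Sweeney} counters this risk by partitioning the rows into clusters
of size at least $k$ and making the rows of each cluster identical. An entry may be
suppressed, or it may be generalized to an interval, a category or a geographic region.
The publisher wants the partition that loses the least information.

Minimizing the loss is NP-hard~\cite{MW}. For suppression and hierarchies there is an
$O(k)$-approximation~\cite{AggJPT}, and ratio $O(\log k)$ can be reached in time
$n^{O(k)}$~\cite{PS,GT}. The constant-factor algorithm for cellular
clustering~\cite{AggPODS} gives ratio $O(m)$ on $m$ columns for the losses considered
here. A single numerical column can be solved exactly~\cite{Ghinita}. When the largest
cluster size or the largest radius is minimized instead of the total loss, the problem is
APX-hard already for one geographic attribute~\cite{DEGL,EHR}.

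Our starting point is a pair of results of Beretta, Bonizzoni, Della Vedova, Dondi and
Pirola~\cite{BBDDP}. They proved that suppression is fixed-parameter tractable in the
number of columns and the largest alphabet (see also~\cite{BW,BNNP}), and that it is
APX-hard on three columns with large alphabets. The example of ZIP code, date of birth and
sex falls between the two. It has one large categorical or geographic attribute, one
numerical attribute and one small attribute.

In this paper we locate the boundary. Call a column \emph{narrow} if its domain has bounded
doubling dimension. Small alphabets are narrow, and so are numerical attributes with any
number of values. Call a column \emph{wide} if its domain may be any weighted planar graph.
This covers suppression over any alphabet, any hierarchy, and any planar road map.
Our main result, Theorem~\ref{thm:ptas}, is a polynomial-time approximation scheme (PTAS)
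for tables with \emph{one wide column and a fixed number of narrow ones}, with $k$ part
of the input. We know of no earlier scheme for such tables, even for a single planar
column. In that case the problem is cellular clustering with a minimum cluster size and no
opening costs. Table~\ref{tab:status} shows the complementary results. The scheme has very
large constants, and its purpose is to classify the problem.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{|l||l|l|}
\hline
Columns & Algorithm & Lower bound\\
\hline\hline
small alphabets, suppression & exact, FPT~\cite{BBDDP} & \\
\hline
all narrow & \textbf{EPTAS} (Thm.~\ref{thm:eptas}) & \\
\hline
one wide & \textbf{PTAS} (Thm.~\ref{thm:ptas}) &
\textbf{no EPTAS} unless FPT${}={}$W[1] (Thm.~\ref{thm:w1})\\
\hline
two wide & ratio $O(m)$~\cite{AggPODS} & APX-hard (Thm.~\ref{thm:apx})\\
\hline
three or more wide & ratio $O(m)$~\cite{AggPODS} & APX-hard~\cite{BBDDP}\\
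\hline
\end{tabular}
\caption{Approximability for a fixed number $m$ of columns and a fixed bound on the doubling
dimension of the narrow ones. An EPTAS is a PTAS in which the exponent of the running time
does not depend on the accuracy.}
\label{tab:status}
\end{table}

The scheme uses a random dissection in the tradition of Arora~\cite{Arora} and
Talwar~\cite{Talwar}. Repairing the few badly cut parts of a solution is the strategy
of~\cite{CA,CFS} for clustering in doubling metrics. Two obstacles arise here. A cluster
that is cut falls into pieces with fewer than $k$ rows, and borrowing rows for these pieces
may destroy far more expensive clusters. Moreover, a wide column puts no bound on the
number of parts of a cell. We overcome the first obstacle by building the dissection around
disjoint \emph{reserves} of $2k$ rows. Either a reserve can absorb the nearby pieces, or its
rows are so expensive that they can pay for keeping a cut cluster whole. We overcome the
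second by routing rows through portals of a tree decomposition. Other borrowed ideas are
credited where they are used.

Section~\ref{sec:pre} defines the problem. Section~\ref{sec:w1} excludes an EPTAS for one
wide column, and Section~\ref{sec:ptas} gives the PTAS. Sections~\ref{sec:eptas}
and~\ref{sec:apx} complete the classification with short arguments for zero and two wide
columns. Three auxiliary lemmata are proved in the Appendix.

\section{Preliminary Definitions}
\label{sec:pre}

A \emph{domain} is a connected graph with positive integer edge lengths. A table has $m$
columns, where column $j$ has a domain $G_j$ with vertex set $V_j$ and shortest-path
distance $d_j$. It has a set $R$ of $n\ge k$ rows, with $r[j]\in V_j$ for $r\in R$. Rows
with equal entries are still different rows. For a nonempty set $P\subseteq R$ let
\[
\rad_j(P)=\min_{v\in V_j}\max_{r\in P}d_j(v,r[j]),\qquad
\lambda(P)=\sum_{j=1}^m\rad_j(P).
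\]
Each row of a cluster $P$ is published as the same $m$-tuple of smallest enclosing balls,
and loses $\lambda(P)$. A \emph{clustering} is a partition $\Pi$ of $R$ into sets of size at
least $k$, and its \emph{cost} is $c(\Pi)=\sum_{P\in\Pi}|P|\lambda(P)$.

\begin{Problem}$k$-AP.\\
\textbf{Input}: domains $G_1,\dots,G_m$, a set $R$ of rows, and an integer $k$.\\
\textbf{Output}: a clustering of $R$ of minimum cost.
\end{Problem}

We write $\OPT$ for the minimum cost and $|I|$ for the input size. The usual kinds of
attribute are obtained as follows.
\begin{itemize}
\item \emph{Suppression with weight $\omega$.} The values are the leaves of a star with edges
of length $\omega$. The radius is $0$ if all values agree, and $\omega$ otherwise.
\item \emph{Numerical ranges.} After scaling, take a path through all values and all
midpoints of two values. The radius is half the range, so the loss is a weighted sum of
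ranges, as in~\cite{Xu}.
\item \emph{Hierarchies.} The values are the leaves of a rooted tree, whose nodes have costs
that start from $0$ and increase towards the root. Give each edge the difference of the
costs of its ends as its length. The radius is the cost of the lowest common ancestor.
\end{itemize}

A domain has \emph{width} at most $w$, where $w\ge2$, if every ball of radius $x$ is covered
by $w$ balls of radius $x/2$. Thus $\log_2w$ bounds the doubling dimension. A path has width
at most $4$, and any domain has width at most its number of vertices. We denote by $\AP_t$
the restriction of $k$-AP in which the first $t$ domains are planar and all others have
width at most $w$.

Problem $\AP_1$ is NP-hard already for $m=1$ and $k=3$. Indeed, take the incidence graph of a
connected instance of Planar 3-Dimensional Matching~\cite{DF}, with unit lengths and one row
for each element. Then $\OPT=n$ exactly when there is a perfect matching.

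The distance between two rows is $d(r,r')=\max_jd_j(r[j],r'[j])$. It is a pseudometric, and
\begin{equation}\label{eq:diam}
\diam(P)\le2\lambda(P),\qquad \lambda(P)\le m\diam(P).
\end{equation}
For $\AP_1$, let $d'$ and $\lambda'$ be defined like $d$ and $\lambda$ using only columns
$2,\dots,m$. Halving radii $l+1$ times gives the following \emph{packing bound}: a $d'$-ball
of radius $2^lx$ contains at most $w^{m(l+1)}$ rows that are pairwise more than $x$ apart.

An \emph{$(s,\beta,\tau)$-cover} of a pseudometric space is a family of sets of diameter at
most $\beta s$, such that each point is in at most $\tau$ sets and each closed ball of radius
$s$ is contained in some set. We use two known results on planar graphs.

\begin{Fact}[\cite{AGMW,BLT}]\label{fact:cover}
There are constants $\beta_0,\tau_0$ such that, for any edge-weighted planar graph and any
$s>0$, an $(s,\beta_0,\tau_0)$-cover can be computed in polynomial time.
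\end{Fact}

\begin{Fact}[\cite{FKS}]\label{fact:embed}
Given a connected edge-weighted planar graph $G$ and $0<\delta<1$, one can compute in
polynomial time an edge-weighted graph $H$ of treewidth $(2/\delta)^{O(1)}$, with
$V(G)\subseteq V(H)$, such that
$d_G(u,v)\le d_H(u,v)\le d_G(u,v)+\delta\diam(G)$ for all $u,v\in V(G)$.
\end{Fact}

\section{$\AP_1$ has no EPTAS unless FPT${}={}$W[1]}
\label{sec:w1}

We reduce from Grid Tiling with $\le$. An instance has a nonempty set
$S_g\subseteq\{1,\dots,U\}^2$ for each square $g$ of an $h\times h$ grid, with $U$ in unary.
A \emph{tiling} chooses $(a_g,b_g)\in S_g$ so that $a_g\le a_{g'}$ when $g'$ is the right
neighbor of $g$, and $b_g\le b_{g'}$ when $g'$ is the upper neighbor of $g$. Deciding whether
a tiling exists is W[1]-hard with parameter $h$~\cite{MS,Cygan}.

The table has two columns. The first uses suppression with weight $\omega=h^2+1$. The domain
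$G_2$ has a vertex for each of the $\phi=2h(h+1)$ sides of squares. For each square $g$ it
also has a path $c_g,o_g,o'_g,p_g$, with edge lengths $1,2,2$, and $c_g$ is joined to the four
sides of $g$ by edges of length $1$. Each vertex is within distance $5$ of some $c_g$, and
$d_2(c_g,c_{g'})$ is twice the grid distance. Hence $G_2$ has width bounded by an absolute
constant.

Let $Z=2U\sum_g|S_g|$ and $k=8(\omega+1)Z$. We call the second entry of a row its
\emph{location}. The rows are as follows.
\begin{itemize}
\item Each square $g$ and pair $(a,b)\in S_g$ get their own symbol in column $1$. This symbol
appears in $k$ \emph{base rows} located at $o_g$ and in $2U$ \emph{tokens}. Of the tokens,
$a$ are on the right side of $g$, $U-a$ on the left, $b$ on the upper and $U-b$ on the lower
side. There are $Z$ tokens in all.
\item Each side gets \emph{pool rows}, so that exactly $k+U$ rows are located there.
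\item Each square $g$ gets $k-2U$ \emph{demand rows} located at $p_g$.
\end{itemize}
Every pool row and every demand row has a symbol in column $1$ that occurs nowhere else. Put
$e=h^2k(\omega+3)+\omega\phi(k+U)$.

\begin{Lemma}\label{lem:yes}
If a tiling exists, then $\OPT\le e$.
\end{Lemma}
\begin{proof}
For each $g$, cluster the $2U$ tokens of the chosen pair with $k-2U$ of its base rows, at
loss $1$. Cluster its other $2U$ base rows with the demand rows of $g$, at loss $\omega+2$.
The tiling conditions say that at most $U$ tokens have been taken from each side. So the
rows left on a side form a cluster of loss $\omega$. The base rows of each other pair form a
cluster of loss $0$.
\end{proof}

\begin{Lemma}\label{lem:no}
If some clustering has cost at most $e+k/4$, then a tiling exists.
\end{Lemma}
\begin{proof}
The radius of $\{p_g,o_g\}$ is $2$, and $p_g$ together with any other location of a row has
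radius at least $4$. Hence each pool row loses at least $\omega$, and each demand row at
least $\omega+2$. The \emph{excess} of a row is its loss minus this bound, where the bound is
$0$ for base rows and tokens. Since $2Uh^2\le Z$, the total excess is at most
\[
h^2k+k/4+\omega Z+2Uh^2(\omega+2)\le h^2k+k/2 .
\]
Call a cluster \emph{heavy} if it suppresses column $1$. Call it \emph{mixed} if it is not
heavy and contains both a base row and a token. A mixed cluster has excess at least $k$.

Fewer than $k$ base rows are in heavy clusters, because each has excess at least $\omega$.
So if a base row is in a heavy cluster, some other base row with its symbol is in a cluster
that is not heavy. That cluster has fewer than $k$ base rows, and is therefore mixed.

If no base row of a square $g$ is in a heavy cluster, then each demand row of $g$ has excess
at least $2$, for a total of $2(k-2U)>3k/2$. Every other square has a mixed cluster, and so
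accounts for excess at least $k$. By the bound on the total, every square $g$ has a mixed
cluster $L_g$, and the excess outside these clusters is at most $k/2$. Thus no other cluster
has excess at least $1$ in all of its rows. This has three consequences.
\begin{enumerate}
\item There is no other mixed cluster.
\item A cluster with a demand row of $g$ uses only the locations $p_g$ and $o_g$.
\item A cluster with a pool row uses a single location.
\end{enumerate}
By (2), at least $2U$ base rows of $g$ are in heavy clusters, and by (1) they all have the
symbol of $L_g$. As $|L_g|\ge k$, the cluster $L_g$ contains all $2U$ tokens with this symbol.
Let $(a_g,b_g)$ be the corresponding pair. By (3), the clusters $L_g$ take at most $U$ rows
from each side. On the side between $g$ and its right neighbor $g'$ this says
$a_g+U-a_{g'}\le U$. The condition on the $b_g$ follows in the same way.
\end{proof}

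The table has polynomial size, $|V_2|=O(h^2)$, and $e\le21h^4k$. A
$(1+\varepsilon)$-approximation with $\varepsilon=1/(84h^4)$ therefore decides whether a
tiling exists. We obtain the following.

\begin{Theorem}\label{thm:w1}
There is a constant $w$ for which $\AP_1$ with $m=2$ has no EPTAS, unless FPT${}={}$W[1].
This holds even when the wide column uses weighted suppression. The exact problem is
W[1]-hard with parameter $|V_2|$.
\end{Theorem}

\section{A PTAS for $\AP_1$}
\label{sec:ptas}

This section proves our main result.

\begin{Theorem}\label{thm:ptas}
There is a deterministic algorithm that, given an instance of $\AP_1$ and $\varepsilon>0$,
computes a clustering of cost at most $(1+\varepsilon)\OPT$ in time
$|I|^{f(m,w,\varepsilon)}$, for a computable function $f$.
\end{Theorem}

In Section~\ref{sec:cells} we build nested partitions of the rows into cells. In
Section~\ref{sec:dp} we compute a clustering that is optimal up to a penalty for clusters
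that are spread over large cells. In Section~\ref{sec:ratio} we show that some nearly optimal
clustering has a small penalty. We assume that the rows are not all equal.

\subsection{Building the tree of cells}
\label{sec:cells}

Let $\beta=\max\{4,\lceil\beta_0\rceil\}$, $\tau=\tau_0w^{2m}$ and $\gamma=28\beta m$. Fix an
integer
\[
q\ge\max\{8\beta,\ 2\cdot10^7\gamma\tau^2/\varepsilon\},
\]
and note that $2^q\ge q^2\ge8\beta q$. The construction depends on two numbers
$\alpha,\xi\in\{0,\dots,q-1\}$. The algorithm tries all $q^2$ pairs, while the analysis treats
them as independent and uniformly random. The \emph{scale} of level $i$ is
$s_i=2^{q(i-2)+\alpha}$.

\paragraph{Regions.} The first step turns covers into random partitions. This is a known
technique (see~\cite{CF}), and the Appendix proves the version that we need.

\begin{Lemma}\label{lem:regions}
For each level $i\ge0$ one can partition $R$, in polynomial time, into \emph{regions} of
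diameter at most $\beta s_i$, with a single region if $s_i\ge\diam(R)$, so that the following
holds. For fixed $\alpha$, any set of diameter $\delta\le s_i/2$ meets at most $\tau$ regions,
and the probability over $\xi$ that it meets more than one is at most
$\tau(2\delta/s_i+1/q)$.
\end{Lemma}

\paragraph{Seeds, anchors and reserves.} We use the greedy rule of Mettu and
Plaxton~\cite{MP} with nearest-neighbor radii, which were applied to minimum-size clustering
in~\cite{EMMZ}. Let $X$ be a finite pseudometric space and $\ell\le|X|$. Let $\varrho(x)$ be
the least radius for which the closed ball around $x$ has at least $\ell$ points. This function
is $1$-Lipschitz. Scan $X$ by nondecreasing $\varrho$, and \emph{select} $x$ if no point
selected earlier is within $2\varrho(x)$ of it. Map each point to a nearest selected point,
breaking ties by a fixed order. Then:
\begin{enumerate}
\item[(G1)] each $x$ is within $2\varrho(x)$ of its image;
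\item[(G2)] distinct selected points $c,c'$ are more than $2\max\{\varrho(c),\varrho(c')\}$ apart;
\item[(G3)] if $c$ is selected, all points within $\varrho(c)$ of $c$ are mapped to $c$.
\end{enumerate}
The first two properties are immediate, and the third follows from the second.

Apply the rule to $R$ with $\ell=k$. Denote the radius by $\rho(r)$, call the selected rows
\emph{seeds}, and let $\seed(r)$ be the image of $r$. For a seed $c$, let $\rho'(c)$ be the
distance to the nearest other seed, or $\infty$ if there is none. If there are at least two
seeds, apply the rule again to the set of seeds with $\ell=2$, so that the radius is $\rho'$.
Call the selected seeds \emph{anchors}, and let $\anc(r)$ be the image of $\seed(r)$.

Let $u$ be an anchor and $u'$ a nearest other seed. The \emph{reserve} $K_u$ consists of $k$
rows within $\rho(u)$ of $u$, including $u$, and $k$ rows within $\rho(u')$ of $u'$. By (G2)
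and (G3), $|K_u|=2k$ and every $y\in K_u$ satisfies
\begin{equation}\label{eq:reserve}
\anc(y)=u,\quad d(y,u)\le\tfrac32\rho'(u),\quad \rho(y)\le\rho'(u),\quad
\rho'(\seed(y))\le\rho'(u).
\end{equation}
In particular, the reserves are pairwise disjoint.

\paragraph{Cells.} We first partition the anchors into nested \emph{classes}. At level $-1$
each anchor is a class. Each class has a fixed member, its \emph{leader}. Two classes of level
$i-1$ belong to the same class of level $i$ exactly when their leaders lie in the same region
of level $i$. By induction, a class of level $i$ has diameter at most
$\beta s_i+4\beta s_{i-1}\le2\beta s_i$.

The \emph{key} of a row $r$ at level $i\ge0$ is
\begin{enumerate}
\item the row $r$ itself, if $\rho(r)>s_i$;
\item the seed $\seed(r)$, if $\rho(r)\le s_i<\rho'(\seed(r))$;
\item the class of level $i$ containing $\anc(r)$, otherwise.
\end{enumerate}
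Keys of different kinds count as different. A \emph{cell} of level $i$ is a maximal set of rows
with the same key at level $i$.

Rows that share a key at some level share a key at all higher levels, so the cells form a tree.
By (G1), a cell of level $i$ has diameter at most $8s_i+2\beta s_i\le4\beta s_i$. Since
$4\beta s_0<1$, the rows in a cell of level $0$ are identical. At the first level with
$s_i\ge\diam(R)$ the only cell is $R$. The algorithm stops there, after polynomially many
levels.

\begin{Lemma}\label{lem:anchor}
Let $P$ be a set of at least $k$ rows with diameter $D$, and let $s_i\ge15D$. If all rows of
$P$ have the same seed, then $P$ lies in one cell of level $i$. Otherwise, for each $r\in P$
and $u=\anc(r)$:
\begin{enumerate}
\item $d(r,u)\le12D$, and all rows of $K_u$ are within $35D$ of $r$;
\item at level $i$, the key of $r$ and of each row of $K_u$ is the class of $u$.
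\end{enumerate}
\end{Lemma}
\begin{proof}
Each $r\in P$ has $\rho(r)\le D$, so its key depends only on its seed. This proves the first
claim. By (G1), the seeds of the rows of $P$ are within $5D$ of each other. If they are not
all equal, then $\rho'(\seed(r))\le5D$ and $d(\seed(r),u)\le10D$. Hence $d(r,u)\le12D$ and
$\rho'(u)\le15D$. The rest follows from~\eqref{eq:reserve}.
\end{proof}

Define $\sep(P)=0$ if $P$ lies in a cell of level $0$. Otherwise let $\sep(P)=s_i$, where $i$
is the highest level at which $P$ does not lie in one cell. The \emph{penalized cost} of a
family $\Pi$ of disjoint sets of rows is
\[
\hat c(\Pi)=\sum_{P\in\Pi}|P|\bigl(\lambda(P)+\gamma\sep(P)\bigr).
\]

\subsection{Computing a solution}
\label{sec:dp}

Rounding distances at every bag of a tree decomposition would accumulate errors. The next lemma
lets us round only once. It is in the spirit of the tree covers of~\cite{CCLMST} and the
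tree-ordered nets of~\cite{FFI}, and is proved in the Appendix.

\begin{Lemma}\label{lem:portal}
Let $H$ be an edge-weighted graph with a tree decomposition $(T,(B_t))$ whose bags have size at
most $p$. Let $L,\eta>0$ and $M=\lfloor L/\eta\rfloor+2$. One can compute in polynomial time
sets $S_t\subseteq V(H)$ of at most $2pM^p$ \emph{portals} with the following property. If
$u\in B_t$, $v\in B_{t'}$ and $d_H(u,v)\le L$, then some vertex $z$ with
\[
d_H(u,z)+d_H(z,v)\le d_H(u,v)+2\eta
\]
belongs to $S_{t''}$ for every node $t''$ on the path from $t$ to $t'$ in $T$.
\end{Lemma}

\begin{Lemma}\label{lem:dp}
For fixed $\alpha$ and $\xi$, one can compute in time $|I|^{f(m,w,\varepsilon)}$ a clustering
whose cost is at most $\hat c(\Pi)$ for every clustering $\Pi$.
\end{Lemma}
\begin{proof}
A \emph{partial clustering} of a cell $X$ is a family of disjoint subsets of $X$, each of size
at least $k$. It \emph{leaves} the rows that it does not cover. For each cell $X$ and each
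$0\le x\le|X|$ we compute a value $g_X(x)$, possibly infinite, such that:
\begin{enumerate}
\item[(A)] if $g_X(x)$ is finite, we hold a partial clustering of $X$ that leaves exactly $x$
rows and has cost at most $g_X(x)$;
\item[(B)] $g_X(x)\le\hat c(\Pi)$ for every partial clustering $\Pi$ of $X$ that leaves exactly
$x$ rows.
\end{enumerate}
The lemma is the case $X=R$, $x=0$. At level $0$, put $g_X(x)=0$ if $|X|-x$ is $0$ or at least
$k$, and $g_X(x)=\infty$ otherwise.

Let $X$ have level $i\ge1$. Put $\Delta=4\beta s_i$ and $\eta=4\beta s_{i-1}=2^{-q}\Delta$.
Then $X$ has diameter at most $\Delta$, and each of its children has diameter at most $\eta$.
Choose a row $r_Y$ in each child $Y$, and write $v_Y=r_Y[1]$.

\emph{The narrow columns.} Let $N$ be a maximal subset of $X$ whose rows are pairwise more than
$\eta$ apart under $d'$. The packing bound gives $|N|\le w^{m(q+1)}$. The \emph{type} of $Y$ is
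a fixed row of $N$ within $d'$-distance $\eta$ of $r_Y$. For $J\subseteq N$, let $X_J$ be the
union of the children with type in $J$. If $J$ is the set of types of the children that meet a
set $P\subseteq X$, then each row of $X_J$ is within $d'$-distance $4\eta$ of $P$. Hence
\begin{equation}\label{eq:types}
\lambda'(X_J)\le\lambda'(P)+4(m-1)\eta .
\end{equation}

\emph{The wide column.} Let $G$ be the subgraph of $G_1$ induced by the ball of radius $3\Delta$
around the first entry of some row of $X$. It is connected and planar, and has diameter at most
$6\Delta$. Apply Fact~\ref{fact:embed} with $\delta=2^{-q}/6$. This gives a graph $H$ of
treewidth $2^{O(q)}$ with $d_G\le d_H\le d_G+\eta$ on $V(G)$. Compute a rooted tree decomposition
$T$ of $H$ of this width~\cite{Bodlaender}, and apply Lemma~\ref{lem:portal} with $L=3\Delta$.
For each $v\in V(G)$ fix a node $t(v)$ whose bag contains $v$.

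\emph{The local problem.} Children send rows to \emph{sinks}, which stand for new clusters,
through \emph{channels}. Let $\Lambda=\{0,\dots,2^q+5\}$. A channel is a triple $(z,\ell,y)$
with $z\in V(H)$, $\ell\in\Lambda$ and $y\in N$. A sink is a triple $(v,\ell',J)$ with
$v\in V(G)$, $\ell'\in\Lambda$, $J\subseteq N$ and $X_J\neq\emptyset$. Its \emph{price} is
$(\ell'+1)\eta+\lambda'(X_J)$.
\begin{itemize}
\item A child $Y$ sits at node $t(v_Y)$. It may use channel $(z,\ell,y)$ if $y$ is its type,
$z\in S_{t(v_Y)}$ and $d_H(v_Y,z)\le\ell\eta$. It chooses how many rows to send into each such
channel and how many to \emph{export}. If these numbers add up to $x_Y\le|Y|$, it pays
$g_Y(x_Y)$.
\item A sink $(v,\ell',J)$ sits at node $t(v)$. It may use channel $(z,\ell,y)$ if $y\in J$,
$z\in S_{t(v)}$ and $\ell\eta+d_H(z,v)\le\ell'\eta$. It chooses how many rows to take from each
such channel. The total must be $0$ or between $k$ and $n$, and the sink pays its price for
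each row.
\end{itemize}
We want choices of least total payment in which each channel is balanced, meaning that as many
rows are taken as are sent, and exactly $x$ rows are exported.

Record a choice as an integer vector. It has one coordinate per channel, counting rows sent
minus rows taken, and one for exported rows. Call a vector \emph{admissible at $t$} if its
entries lie in $[-n,n]$ and it vanishes on all channels with $z\notin S_t$. There are at most
$(2n+1)^{|S_t||\Lambda||N|+1}$ such vectors, and the exponent is bounded in terms of $m$, $w$ and
$\varepsilon$.

Process $T$ from the leaves up. At a node $t$, start from the zero vector. Add, one at a time,
the table of each subtree below $t$ and the list of choices of each child or sink sitting at
$t$. After each addition, keep only the sums that are admissible at $t$, each with its least
payment. Let $g_X(x)$ be the value at the root of the vector that is zero on all channels and
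exports $x$ rows.

\emph{Proof of (A).} For each child $Y$, take the stored partial clustering that leaves $x_Y$
rows, and distribute those rows as $Y$ has chosen. Each channel is balanced, so its rows can be
handed to the sinks that take from it. If a row $r\in Y$ reaches $(v,\ell',J)$ through
$(z,\ell,y)$, then $r\in X_J$ and
\[
d_1(r[1],v)\le\eta+d_H(v_Y,z)+d_H(z,v)\le(\ell'+1)\eta .
\]
So the rows of a used sink form a cluster of size at least $k$, whose loss is at most the price.

\emph{Proof of (B).} The sets of $\Pi$ that lie inside a child $Y$ leave some number $x_Y$ of
its rows. By induction their penalized cost is at least $g_Y(x_Y)$. Every other set $P\in\Pi$
has $\sep(P)=s_{i-1}$. Let $v$ be a vertex attaining $a=\rad_1(P)\le\Delta$, and let $J$ be as
in~\eqref{eq:types}.

If $Y$ meets $P$, then $d_1(v_Y,v)\le a+\eta\le2\Delta$, so a shortest path from $v_Y$ to $v$
lies in $G$. Thus $d_H(v_Y,v)\le a+2\eta\le L$. Lemma~\ref{lem:portal} gives a vertex $z$ with
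$d_H(v_Y,z)+d_H(z,v)\le a+4\eta$ that is a portal at every node between $t(v_Y)$ and $t(v)$.
Send the rows of $P\cap Y$ through the channel $(z,\lceil d_H(v_Y,z)/\eta\rceil,y)$, where $y$
is the type of $Y$, to the sink $(v,\lceil a/\eta\rceil+5,J)$. Both ends may use this channel.
By~\eqref{eq:types}, the price of the sink is at most
\[
a+7\eta+\lambda'(P)+4(m-1)\eta\le\lambda(P)+7m\eta=\lambda(P)+\gamma\sep(P).
\]
Export the $x$ rows that $\Pi$ leaves. These choices are valid, and they pay at most
$\hat c(\Pi)$.

It remains to see that they are not discarded. A row affects a channel coordinate of a partial
sum formed at $t$ only if exactly one of its child and its sink has been added. In that case
$t$ lies on the path of $T$ between the two, so the portal of the channel is in $S_t$. Hence
all partial sums are admissible.
\end{proof}

\subsection{Proving the approximation ratio}
\label{sec:ratio}

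Since the cells are nested, $\sep$ is an ultrametric on pairs of rows, and $\sep(P)$ is its
maximum over the pairs in $P$. Hence $d^*(r,r')=\max\{d(r,r'),\sep(\{r,r'\})\}$ is a
pseudometric, and the corresponding diameter is $\diam^*(P)=\max\{\diam(P),\sep(P)\}$.
All new clusters will be formed by the next lemma, proved in the Appendix.

\begin{Lemma}\label{lem:star}
Let $X$ be a set of at least $k$ rows, covered by sets $X_1,\dots,X_p$ of at most $2k$ rows
each. Suppose that, for some row $o$, all rows of $X_j$ are within $d^*$-distance $x_j$ of $o$.
Then $X$ has a partition into sets $P$ of size at least $k$ with
$\sum_P|P|\diam^*(P)\le8k\sum_jx_j$.
\end{Lemma}

Splitting a cluster never increases the cost. So we may fix an optimal clustering $\Pi^*$ in
which all clusters have fewer than $2k$ rows. For $P\in\Pi^*$ let $D_P=\diam(P)$.

If $D_P=0$, then the rows of $P$ have the same seed, and $\sep(P)=0$ by
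Lemma~\ref{lem:anchor}. We put $\chi(P)=0$, and regard $P$ as neither split nor exposed.

If $D_P>0$, let $i(P)$ be the least level with $s_{i(P)}\ge256D_P$. Then $i(P)\ge2$ and
$s_{i(P)-1}<256D_P$. Let $N(P)$ be the set of rows within distance $50D_P+2\beta s_{i(P)-1}$
of $P$. We call $P$ \emph{split} if it does not lie in one cell of level $i(P)$, and
\emph{exposed} if $N(P)$ meets more than one region of level $i(P)$. The \emph{charge} of $P$ is
\[
\chi(P)=\begin{cases}s_{i(P)-1}+D_P&\text{if $P$ is exposed,}\\ s_{i(P)-1}&\text{otherwise.}\end{cases}
\]
For a row $r\in P$ put $\chi(r)=\chi(P)$, and let $\Xi=\sum_{r\in R}\chi(r)$. A cluster that is
not split satisfies
\begin{equation}\label{eq:unsplit}
\sep(P)\le\chi(P),\qquad \diam^*(P)\le256D_P .
\end{equation}

\begin{Lemma}\label{lem:charge}
Each set $N(P)$ meets at most $\tau$ regions of level $i(P)$. Moreover,
$\mathbb E[\Xi]\le1032\,\tau\,\OPT/q$.
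\end{Lemma}
\begin{proof}
Write $D=D_P>0$ and $i=i(P)$, and let $2^b$ be the least power of two with $2^b\ge256D$. As
$\alpha$ is uniform, $s_i=2^{b+x}$ with $x$ uniform in $\{0,\dots,q-1\}$. Therefore
$\mathbb E[s_{i-1}]\le2^b/q\le512D/q$.

The diameter $\delta$ of $N(P)$ is at most $101D+4\beta s_{i-1}\le101D+s_i/(2q)\le s_i/2$. So
Lemma~\ref{lem:regions} applies, and gives the first claim. Also $2\delta/s_i\le2^{-x}+1/q$, so
$P$ is exposed with probability at most $\tau(\mathbb E[2^{-x}]+2/q)\le4\tau/q$. Thus
$\mathbb E[\chi(P)]\le516\tau D/q$. Finally, $\sum_P|P|D_P\le2\,\OPT$ by~\eqref{eq:diam}.
\end{proof}

The \emph{pieces} of a split cluster $P$ are its nonempty intersections with the cells of level
$i(P)$. In each piece $A$ choose a row $r$. We say that $A$ \emph{points to} $\anc(r)$, and we
put $D_A=D_P$. The anchor exists because, by Lemma~\ref{lem:anchor}, the rows of $P$ do not all
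have the same seed.

\begin{Lemma}\label{lem:split}
Let $P$ be split, and let one of its pieces $A$ point to $u$.
\begin{enumerate}
\item $P$ is exposed and has at most $\tau$ pieces.
\item $\diam^*(A\cup K_u)\le256D_P$.
\item If $Q\in\Pi^*$ meets $K_u$, $D_Q\ge D_P$ and $s_{i(Q)}\le\sep(P)$, then $Q$ is exposed.
\end{enumerate}
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:anchor}, at each level $i\ge i(P)$ the key of $r\in P$ is the class of
$\anc(r)$. This class is determined by the region that contains the leader of the class of
$\anc(r)$ at level $i-1$. That leader is within $2\beta s_{i-1}$ of $\anc(r)$.

For $i=i(P)$ all these leaders are in $N(P)$, since $d(r,\anc(r))\le12D_P$. With
Lemma~\ref{lem:charge}, this gives (1). By Lemma~\ref{lem:anchor}, $A\cup K_u$ lies in one cell
of level $i(P)$ and has diameter at most $70D_P$. This gives (2).

For (3), take $i=i(Q)\ge i(P)$. As $s_i\le\sep(P)$, two rows of $P$ have different keys at level
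$i$, so two of the leaders lie in different regions. The anchor of any row of $P$ is within
$12D_P+D_P+35D_P\le50D_Q$ of $Q$. Hence both leaders are in $N(Q)$.
\end{proof}

The next lemma is the core of the analysis.

\begin{Lemma}\label{lem:repair}
For all $\alpha$ and $\xi$ there is a clustering $\Pi$ with
$\hat c(\Pi)\le\OPT+17000\,\gamma\tau\,\Xi$.
\end{Lemma}
\begin{proof}
Call an anchor \emph{active} if some piece points to it. For an active anchor $u$, let $W_u$ be
the sum of $D_A$ over these pieces, and let $Z_u$ be their union together with $K_u$. Let $P_u$
be a split cluster of least diameter among those with a piece pointing to $u$, so that
$D_{P_u}\le W_u$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:W}
\diam^*(Z_u)\le512W_u,\qquad k\sum_uW_u\le\tau\,\Xi .
\end{equation}
Put $\chi_u=\sum_{y\in K_u}\chi(y)$. The reserves are disjoint, so $\sum_u\chi_u\le\Xi$.

\emph{Step 1: the clusters that we keep.} An active anchor $u$ is \emph{rich} if at least $k/2$
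rows $y\in K_u$ have $\chi(y)\ge\sep(P_u)$. In that case
\begin{equation}\label{eq:rich}
k\sep(P_u)\le2\chi_u .
\end{equation}
We \emph{keep} all clusters of $\Pi^*$ that are not split, and the clusters $P_u$ for rich $u$.
The other clusters are \emph{dissolved}. By~\eqref{eq:rich}, the sum of $|Q|\sep(Q)$ over the
kept split clusters is at most $4\Xi$. Together with~\eqref{eq:unsplit}, this shows that the
kept clusters have penalized cost at most $\OPT+5\gamma\Xi$.

For a row $y$ in a kept exposed cluster $Q$ put $\psi(y)=\diam^*(Q)$. For all other rows put
$\psi(y)=0$. Let $\psi_u=\sum_{y\in K_u}\psi(y)$. We have $\diam^*(Q)\le\chi(Q)$ if $Q$ is
exposed and not split, and $\diam^*(Q)\le\chi(Q)+\sep(Q)$ if $Q$ is split. Hence
$\sum_u\psi_u\le5\Xi$.

\emph{Step 2: the dissolved rows.} Assign each row of a dissolved cluster to an active anchor. If
the row is in the reserve of an active anchor, assign it to that anchor. Otherwise assign it to
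the anchor to which its piece points. Let $U_u\subseteq Z_u$ be the set of rows assigned to $u$.

If $|U_u|\ge k$, we cluster $U_u$ by Lemma~\ref{lem:star}, with $o=u$. The covering sets are
$K_u$ and the pieces that point to $u$. By Lemma~\ref{lem:split}(2), their radii $x_j$ can be
chosen with sum at most $512W_u$.

\emph{Step 3: finding hosts.} Suppose that $0<|U_u|<k$. We claim that some kept cluster $Q_u$,
the \emph{host} of $u$, meets $Z_u$ and satisfies
\begin{equation}\label{eq:host}
k\diam^*(Q_u)\le256kW_u+2\chi_u+2\psi_u .
\end{equation}
If $u$ is rich, take $Q_u=P_u$ and use~\eqref{eq:rich}.

Assume that $u$ is not rich. Fewer than $k$ of the $2k$ rows of $K_u$ are dissolved, since all
such rows belong to $U_u$. Fewer than $k/2$ have $\chi(y)\ge\sep(P_u)$. So there is a set
$F\subseteq K_u$ of more than $k/2$ rows that lie in kept clusters and have
$\chi(y)<\sep(P_u)$.

If all rows of $F$ lie in exposed clusters, take the cluster of a row $y\in F$ with least
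$\psi(y)$. Then $k\psi(y)\le2\psi_u$, and~\eqref{eq:host} holds.

Otherwise some row of $F$ lies in a cluster $Q$ that is not exposed, and hence not split. Suppose
that $D_Q\ge D_{P_u}$. Then $s_{i(Q)-1}=\chi(Q)<\sep(P_u)$. Since $\sep(P_u)$ is one of the
scales, $s_{i(Q)}\le\sep(P_u)$, and Lemma~\ref{lem:split}(3) makes $Q$ exposed, a contradiction.
Thus $D_Q<D_{P_u}\le W_u$, and $Q_u=Q$ satisfies~\eqref{eq:host} by~\eqref{eq:unsplit}. The claim
is proved.

\emph{Step 4: merging with hosts.} For each cluster $Q$ that is a host, apply
Lemma~\ref{lem:star} to the union of $Q$ and all sets $U_u$ with $Q_u=Q$, taking $o\in Q$. The
resulting clusters replace $Q$. The set $Q$ has radius at most $\diam^*(Q)$ around $o$, and each
$U_u$ has radius at most $\diam^*(Q)+512W_u$. As $Q$ hosts at least one anchor, the radii add up
to at most $\sum_{u:Q_u=Q}(512W_u+2\diam^*(Q))$.

Every row now belongs to exactly one set of size at least $k$. By~\eqref{eq:W}
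and~\eqref{eq:host}, the clusters formed in Steps 2 and 4 satisfy
\[
\sum_P|P|\diam^*(P)\le8\sum_u(1024kW_u+4\chi_u+4\psi_u)\le8384\,\tau\,\Xi .
\]
By~\eqref{eq:diam} and $m\le\gamma$, each of them has
$\lambda(P)+\gamma\sep(P)\le2\gamma\diam^*(P)$. Adding the bound of Step 1 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
For each pair $(\alpha,\xi)$, build the cells and run the algorithm of Lemma~\ref{lem:dp}. Return
the cheapest clustering found. By Lemma~\ref{lem:charge}, some pair has
$\Xi\le1032\,\tau\,\OPT/q$. For this pair, Lemmata~\ref{lem:dp} and~\ref{lem:repair} give cost
at most $(1+2\cdot10^7\gamma\tau^2/q)\OPT\le(1+\varepsilon)\OPT$.
\end{proof}

\section{An EPTAS for $\AP_0$}
\label{sec:eptas}

Without a wide column, the local problem becomes a transportation problem on a graph of bounded
size, like the assignment problem solved by matching in~\cite{BBDDP}.

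\begin{Theorem}\label{thm:eptas}
A $(1+\varepsilon)$-approximate solution of $\AP_0$ can be computed deterministically in time
$f(m,w,\varepsilon)\,|I|^{O(1)}$, for a computable function $f$.
\end{Theorem}
\begin{proof}
Add a first column with a one-vertex domain, so that $\lambda=\lambda'$. Only the computation of
$g_X$ in Lemma~\ref{lem:dp} has to change. For each type $y\in N$, let $g_y(x)$ be the minimum of
$\sum_Yg_Y(x_Y)$, over the children $Y$ of type $y$, subject to $\sum_Yx_Y=x$. These values are
obtained by repeated $(\min,+)$-convolution.

Form a bipartite graph with the types on one side. On the other side put a sink for each
$J\subseteq N$ with $X_J\ne\emptyset$, adjacent to the types in $J$, and an exit adjacent to all
types. We place nonnegative integers on the edges. The \emph{load} of a vertex is the sum on its
edges. A type $y$ with load $l$ pays $g_y(l)$. A sink $J$ must have load $0$ or at least $k$, and
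pays $\lambda(X_J)$ per unit. The exit must have load $x$. Let $g_X(x)$ be the least total
payment. Properties (A) and (B) follow as before, using~\eqref{eq:types}.

The payment depends only on the loads. If the positive edges contain a cycle, we can alternately
increase and decrease the numbers along it until one becomes zero, without changing any load. So
some optimal solution is supported on a forest. The number of forests is bounded in terms of
$|N|$, and we try them all. In a given forest, root each tree. For each vertex and each value in
$\{0,\dots,n\}$ on its parent edge, compute the least payment in its subtree, again by
$(\min,+)$-convolution. This takes polynomial time with an absolute exponent.
\end{proof}

\section{APX-hardness of $\AP_2$}
\label{sec:apx}

The reduction of~\cite{BBDDP} uses three wide columns. To complete the classification we check
that two suffice.

\begin{Theorem}\label{thm:apx}
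Problem $\AP_2$ is APX-hard for $m=2$ and $k=3$, with unit-weight suppression in both columns.
\end{Theorem}
\begin{proof}
For some $\delta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which
every assignment violates a $\delta$ fraction of the clauses, even if each variable occurs five
times~\cite{Feige}. Give each occurrence its own variable, and link the five copies by a cycle of
implications. Then replace each clause $C^+\vee C^-$ having both positive literals $C^+$ and
negative literals $C^-$ by $(C^+\vee z)\wedge(C^-\vee\bar z)$, with $z$ new. These steps change
the gap only by a constant factor. Now each clause is all positive or all negative, and each
literal occurs at most twice.

Build a bipartite graph with the positive literals and negative clauses on one side, and the
negative literals and positive clauses on the other. Join each literal to its negation and to its
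clauses. Attach two pendant edges to each clause. Raise the degree of each literal to three by
edges to new vertices, each having three pendant edges. The rows of the table are the edges, and
their entries are the two endpoints. Thus $n$ is linear in the number of clauses. A cluster has
loss $1$ if it is a star, and loss $2$ otherwise.

Given a satisfying assignment, let each false literal take its three edges, and let the clauses
and the new vertices take all remaining edges at them. This is a clustering of cost $n$.

Conversely, in a clustering of cost $n+l$, exactly $l$ edges are outside stars. Set a variable
$x$ to false exactly when the three edges at the literal $x$ form a cluster. Consider a clause
whose pendant edges are in stars, and such that the edge $x\bar x$ of each of its variables is in
a star. The star of this clause contains an edge to one of its literals. That literal is then not
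the center of a cluster, so its negation is. Hence the literal is true. Each of the $l$ edges
affects at most four clauses, so at most $4l$ clauses are violated.
\end{proof}

\section*{Appendix}

\subsection*{Proofs of Section~\ref{sec:ptas}}

\subsubsection*{Proof of Lemma~\ref{lem:regions}}

Write $s=s_i$. We first construct an $(s,\beta,\tau)$-cover of $R$. If $s\ge\diam(R)$, take
$\{R\}$. Otherwise choose a maximal set of rows that are pairwise more than $s$ apart under $d'$.
By the packing bound, the $d'$-balls of radius $2s$ around them form an $(s,4,w^{2m})$-cover for
$d'$. Fact~\ref{fact:cover} gives a cover for column $1$. The intersections of a set from the
first cover with a set from the second form the required cover for $d$.

Order the sets of the cover. For each set $C$ let $f_C(r)=d(r,R\setminus C)$, which is $\infty$
if $C=R$. Put $\theta=s/2+\xi s/(2q)$, so that $s/2\le\theta<s$. Assign each row $r$ to the first
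$C$ with $f_C(r)>\theta$. Such a set exists, because some set contains the ball of radius $s$
around $r$. The rows assigned to the same set form a region.

Let $X$ have diameter $\delta\le s/2$. If $f_C(r)>\theta$ for some $r\in X$, then $X\subseteq C$.
At most $\tau$ sets contain $X$, so $X$ meets at most $\tau$ regions. If it meets two, then
$\min_Xf_C\le\theta<\max_Xf_C$ for one of those sets $C$. Since $f_C$ is $1$-Lipschitz, for each
$C$ this holds for at most $2q\delta/s+1$ of the $q$ values of $\xi$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:portal}}

Consider any rooted tree with arbitrary sets $B_t\subseteq V(H)$ of size at most $p$ at its
nodes. A \emph{descent} is a downward path $t_0,\dots,t_l$ together with \emph{points}
$b_j\in B_{t_j}$ such that $\sum_jd_H(b_j,b_{j+1})\le L$. We construct, by induction on $p$, sets
$S_t$ with the following property.
\begin{quote}
For any two descents starting at the same node, some vertex within distance $\eta$ of one of
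their points belongs to $S_t$ for all nodes $t$ of both descents.
\end{quote}
If $p=0$ there are no descents, and we take $S_t=\emptyset$.

Let $p\ge1$. Mark the root. Going down, mark a node if its set is at distance more than $\eta$
from the set of its nearest marked proper ancestor. Distances to an empty set are infinite. The
\emph{zone} of a marked node $t^*$ consists of $t^*$ and the unmarked nodes whose nearest marked
ancestor is $t^*$. For $t$ in this zone let
\[
B'_t=\{b\in B_t: d_H(b,B_{t^*})>\eta\}.
\]
By the marking rule, $|B'_t|\le p-1$. Apply the induction hypothesis to each zone with the sets
$B'_t$, and obtain sets $S'_t$.

To define $S_t$, consider the last $M$ zones on the path from the root to $t$, or all of them if
there are fewer. For each, put into $S_t$ the set $B_{t^*}$ of its marked node and the set
$S'_{t^\circ}$, where $t^\circ$ is the last node of the path in that zone. The resulting size
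bound satisfies $F(p)\le M(p+F(p-1))$ with $F(0)=0$, so $F(p)\le2pM^p$.

Take two descents from $t_0$, and let $t^*$ be the marked node of the zone of $t_0$. The points
of a descent at consecutive marked nodes are more than $\eta$ apart, so a descent meets at most
$M$ zones. Hence the zone of $t_0$ contributes to $S_t$ for every node $t$ of the two descents.
If one of their points is within $\eta$ of some $z\in B_{t^*}$, then $z$ is as required.
Otherwise the parts of the two descents inside the zone are descents for the sets $B'_t$. By
induction, a suitable $z$ lies in $S'_t$ for all nodes of these parts. This includes the last
node of each part, so $z\in S_t$ for all later nodes as well.

Now root the given tree decomposition. Let $t_0$ be the lowest common ancestor of $t$ and $t'$,
and let $Q$ be a shortest path from $u$ to $v$. A path of $H$ between vertices of two bags meets
every bag between them. So $Q$ contains some $b_0\in B_{t_0}$. Let $t_0,t_1,\dots,t_l=t$ be the
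path down to $t$. Choose each $b_{j+1}\in B_{t_{j+1}}$ on the part of $Q$ from $b_j$ to $u$. The
points appear in order along $Q$, so this is a descent. Construct a descent to $t'$ in the same
way. The property above gives a vertex $z$ within $\eta$ of $Q$ that is a portal on the whole
path from $t$ to $t'$. It satisfies $d_H(u,z)+d_H(z,v)\le d_H(u,v)+2\eta$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:star}}

Sort $X$ by nonincreasing $d^*$-distance from $o$. Cut the list into consecutive blocks of $k$
rows, adding any remainder to the last full block. For $x\ge0$ let $\nu(x)$ be the number of
indices $j$ with $x_j>x$. The rows at distance more than $x$ from $o$ form a prefix of length at
most $2k\nu(x)$, so they meet at most $2\nu(x)$ blocks. Integrating over $x$, the largest
distances from $o$ in the blocks add up to at most $2\sum_jx_j$. Each block has fewer than $2k$
rows, and its diameter is at most twice its largest distance from $o$. \qed

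\end{document}
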